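# Federated Reinforcement Learning with Initial Distribution Shift: A Sharp Logarithmic Law

Claude

*Autonomous unpublished manuscript*

## Abstract

In Federated Reinforcement Learning (FedRL), $n$ agents with different state transitions share one stationary policy. Jin et al. (2022) showed by an example that the best shared policy depends on the initial state distribution. We determine how strong this dependence can be. Let $H$ be the effective horizon, let the transitions differ by at most $\kappa$ in total variation, and deploy the optimal policy for $d_0$ under a distribution $d\le Dd_0$. We find the worst-case loss up to absolute constants. In the main regime it is $(1+o(1))\,\kappa H^2\ln(\kappa HD)$. The lower bound embeds a centipede game in a FedRL task. The upper bound follows from an exponential tail inequality, with the optimal exponent, for the regret of the federated optimum across initial states. We also show that `PAvg` does not inherit this robustness: it can lose a constant fraction of the maximal return already at $\kappa=H^{-2}$.

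## 1 Introduction

A controller is rarely deployed from the states in which it was trained. A robot may be reset uniformly at random in simulation and then always start from its charging dock. In a single Markov Decision Process (MDP) this does no harm, because a policy that is optimal for a full-support initial distribution is optimal from every state.

Jin et al. (2022) observed that this fails in FedRL with environment heterogeneity, where one policy maximizes the average return in $n$ environments. Their Theorem 1 gives a task whose optimal policy for one initial distribution is suboptimal for another. The statement is qualitative, and it leaves two questions open. First, how much can be lost when the environments are close to each other? Second, does the answer carry over to `PAvg`, their policy gradient method, whose output also depends on the initial distribution?

The usual change of measure bounds the loss under $d\le Dd_0$ by a quantity linear in $D$. One might instead hope for a bound free of $D$, since the optimal policy of any one agent loses only $O(\kappa H^2)$ from every state in every environment. The truth lies between the two: the loss is logarithmic in $D$. In particular, solving the federated problem exactly, with a uniform initial distribution, can leave *every* agent worse off at some state than copying the policy of an arbitrary agent.

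Our contributions are the following.

- We construct tasks in which the federated optimum loses $(1-1/n-o(1))\,\kappa H^2\ln(\kappa HD)$ after a change of the initial distribution.
- We prove a matching upper bound. It follows from a procedure, `Trunc`, that caps the regret of any policy at all states at an exponentially small cost in the objective. Together, the two bounds give the worst-case loss up to absolute constants, and give its leading constant in the logarithmic regime.
- We show that `PAvg`, with a uniform initial policy and a uniform initial distribution, can keep a loss of order $\min\{H,\kappa H^3\}$ at some state forever. No stationary point is worse in order.

## 2 Related Work

**Heterogeneous FedRL.** Jin et al. (2022) introduced `QAvg`, which converges to the optimal Q function of the averaged environment, and `PAvg`. Wang et al. (2025) refined the rates of federated Q-learning. Labbi et al. (2026) proved that federated softmax policy gradient converges up to a heterogeneity floor. Zeng et al. (2021) exhibited a suboptimal stationary point of the average return. These works study convergence, and they do not bound the loss of the federated optimum under a new initial distribution.

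**Uniformly optimal policies.** The FedRL objective is that of a multi-model MDP (Steimle et al., 2021). Singh et al. (1994) noted that under partial observation no memoryless policy need be best from all states. Apart from Jin et al. (2022), the closest work is Benyamine et al. (2026). They characterize the uncertainty sets and risk measures that guarantee a uniformly optimal stationary policy, and they show that averaging over models is not among them. To our knowledge, the size of this failure has not been determined before.

**Distribution mismatch.** Guarantees for policy search typically depend polynomially on a density ratio (Kakade and Langford, 2002; Agarwal et al., 2021). In our bound the ratio still multiplies the optimization error, but only its logarithm multiplies the error due to heterogeneity.

**Tools.** Our example adapts the centipede game of Rosenthal (1981). The upper bound uses the retirement option of Whittle (1980) and optimistic Bellman operators (Givan et al., 2000). Turning a bounded mean overshoot into an exponential tail is the idea behind the inequality of John and Nirenberg (1961). Lemma 1 is a version of the sharp simulation lemma (Mastin and Jaillet, 2012; Lobel and Parr, 2024), and Lemma 2 is a second-order expansion of the kind used by Mannor et al. (2007). We claim no novelty for these two lemmas.

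## 3 Federated Reinforcement Learning

A task consists of $n$ finite MDPs $\mathcal M_i=\langle\mathcal S,\mathcal A,R,\mathcal P_i,\gamma\rangle$ with $R(s,a)\in[0,1]$ and $\gamma\in(0,1)$. Policies are stationary and may be randomized. Let $V_i^\pi(s)$ be the expectation of $\sum_{t\ge0}\gamma^tR(s_t,a_t)$ in $\mathcal M_i$ from $s_0=s$, and let $\bar V^\pi=\frac1n\sum_iV_i^\pi$. For an initial distribution $d$, the objective and the **loss** are
$$
g_d(\pi)=\sum_sd(s)\bar V^\pi(s),\qquad \ell_d(\pi)=\max_{\pi'}g_d(\pi')-g_d(\pi).
$$
We write $\ell_s$ when $d$ is the point mass at $s$.

A task has **heterogeneity at most** $\kappa\in(0,1]$ if
$$
\tfrac12\|\mathcal P_i(\cdot|s,a)-\mathcal P_j(\cdot|s,a)\|_1\le\kappa\qquad\text{for all }i,j,s,a.
$$
In terms of the quantity $\kappa_1$ of Jin et al. (2022), the largest value of the left side is at most $\kappa_1/2$, with equality when $n=2$. Throughout,
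$$
H=\frac1{1-\gamma},\qquad q=\frac{\gamma\kappa}{1-\gamma+\gamma\kappa},\qquad \varepsilon=qH .
$$
When $H$ is large and $\kappa H$ is small, $q\approx\kappa H$ and $\varepsilon\approx\kappa H^2$.

Let $\mathcal L(\gamma,\kappa,D)$ be the supremum of $\ell_d(\pi)$ over all tasks with discount $\gamma$ and heterogeneity at most $\kappa$, all distributions with $d\le Dd_0$ pointwise, and all maximizers $\pi$ of $g_{d_0}$. The numbers of agents, states and actions are unrestricted.

**Theorem 1 (Dependence on the initial distribution).**

*(i) For $\gamma\ge1/2$ and $D\ge12$, with absolute implied constants,*
$$
\mathcal L(\gamma,\kappa,D)=\Theta\Big(\min\big\{H,\ \varepsilon H,\ \varepsilon\ln(1+qD)\big\}\Big).
$$

*(ii) Along any sequence of parameters with $qD\to\infty$ and $\ln(qD)=o(\min\{H,1/q\})$,*
$$
\mathcal L(\gamma,\kappa,D)=(1+o(1))\,\varepsilon\ln(qD)=(1+o(1))\,\kappa H^2\ln(\kappa HD).
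$$

*The lower bounds hold for every maximizer in tasks with two actions, $d_0$ uniform on all $\lfloor D\rfloor$ states, and $d$ a point mass. Two agents suffice in (i). In (ii), a fixed number $n\ge2$ of agents attains the leading constant $1-1/n$.*

## 4 Algorithm: `Trunc`

Let $\mathcal M_I$ be the imaginary environment of Jin et al. (2022), with transitions $\mathcal P_I=\frac1n\sum_i\mathcal P_i$. Let $\sigma$ be an optimal policy of $\mathcal M_I$, which is what `QAvg` learns, and let $\phi=V_I^\sigma$. Define
$$
T_i^\pi V=R^\pi+\gamma\mathcal P_i^\pi V\quad(i\in\{1,\dots,n,I\}),\qquad
(\widehat T^\pi V)(s)=\max_{1\le i\le n}(T_i^\pi V)(s),
$$
where $R^\pi$ and $\mathcal P_i^\pi$ are averages over $a\sim\pi(\cdot|s)$.

`Trunc` takes a policy $\pi$, a distribution $d_0$ and a level $x\ge0$. It considers an optimist who follows $\pi$ but may retire at any state $s$, receiving $\phi(s)$ minus a fee $c\ge0$. The optimist's value $W_c$ and retirement set $U_c$ are given by
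$$
W_c=\max\{\phi-c,\ \widehat T^\pi W_c\},\qquad U_c=\{s:W_c(s)=\phi(s)-c\}.
$$
The first equation has a unique solution by contraction. Let $\pi_c$ be the policy that equals $\sigma$ on $U_c$ and $\pi$ elsewhere. `Trunc` returns
$$
\tilde\pi\in\operatorname{argmax}\big\{g_{d_0}(\pi'):\ \pi'=\sigma\ \text{ or }\ \pi'=\pi_c\text{ for some }c\in[0,x]\big\}.
$$

The sets $U_c$ shrink as $c$ grows (Appendix B), so there are at most $|\mathcal S|+2$ candidates. Moreover, $s\in U_c$ exactly when some $W$ satisfies $W\ge\phi-c$, $W(s)\le\phi(s)-c$ and $W\ge T_i^\pi W$ for all $i$. Given the transitions, one linear program per state therefore finds all candidates. We use `Trunc` as a tool of analysis and make no claim about its communication cost.

## 5 Theoretical Analyses

This section states the upper and lower bounds behind Theorem 1 and then turns to `PAvg`. All proofs are in the supplementary materials.

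### 5.1 Notation

**Regret.** Let $V_i^*$ be the optimal value function of $\mathcal M_i$, and let $\Delta_i^\pi=V_i^*-V_i^\pi$. For a family $f=(f_i)_{i=1}^n$ of functions on $\mathcal S$, write $\mathbb E_d[f]=\frac1n\sum_{i,s}d(s)f_i(s)$. Then $\ell_d(\pi)\le\mathbb E_d[\Delta^\pi]$.

**Stopped values.** For $U\subseteq\mathcal S$ and $\psi:U\to\mathbb R$, let $J_i(\pi,U,\psi)$ be the unique function $J$ with $J=\psi$ on $U$ and $J=T_i^\pi J$ off $U$. It is the value in $\mathcal M_i$ of following $\pi$ until $U$ is entered and then collecting $\psi$. Define $\widehat J(\pi,U,\psi)$ in the same way from $\widehat T^\pi$. For $U=\emptyset$ we have $J_i=V_i^\pi$.

In the next two lemmas $\pi,U,\psi$ are fixed and $0\le\psi\le H$.

**Lemma 1.** *For all $i\in\{1,\dots,n,I\}$ we have $\widehat J-\varepsilon\le J_i\le\widehat J$. Hence any two of the $J_i$ differ by at most $\varepsilon$.*

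**Lemma 2.** $\big\|\frac1n\sum_{i=1}^nJ_i-J_I\big\|_\infty\le3q\varepsilon$.

The lemmas give two benchmarks. An optimal policy of any one environment has regret at most $2\varepsilon$ at every state of every environment. The policy of `QAvg` has $\ell_d(\sigma)\le6q\varepsilon$ for every $d$.

### 5.2 Theoretical Analysis of `Trunc`

**Theorem 2 (Regret can be truncated).** *For every $\pi$, $d_0$ and $x\ge0$, the output of `Trunc` satisfies $\Delta_i^{\tilde\pi}(s)\le x+2\varepsilon$ for all $i$ and $s$, and*
$$
\mathbb E_{d_0}[\Delta^{\tilde\pi}]\le\mathbb E_{d_0}\big[\min\{\Delta^\pi,\ x+2\varepsilon\}\big]+6q\varepsilon\,e^{-x/\varepsilon}.
$$

A policy that is nearly optimal for $d_0$ cannot be improved much, so it has little regret above the level $x+2\varepsilon$.

**Corollary 1.** *Let $\pi$ be any policy.*

*(a) For all $x\ge0$,*
$$
\mathbb E_{d_0}\big[(\Delta^\pi-2\varepsilon-x)_+\big]\le\ell_{d_0}(\pi)+6q\varepsilon\,e^{-x/\varepsilon}.
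$$

*(b) If $d\le Dd_0$, then*
$$
\ell_d(\pi)\le D\,\ell_{d_0}(\pi)+\varepsilon\min\{6qD,\ \ln(1+6qD)+3\}.
$$

*(c) If $\pi$ maximizes $g_{d_0}$, then $\ell_d(\pi)\le2\varepsilon\,\mathrm{KL}(d\,\|\,d_0)+6\varepsilon$ for every $d$.*

**Remark 1.** The exponent is optimal. Suppose $e^{-x/\varepsilon}$ in Theorem 2 or in (a) could be replaced by $Ce^{-bx/\varepsilon}$, with absolute constants $C$ and $b>1$. The proof of (b) would then give $\mathcal L\le b^{-1}\varepsilon\ln(qD)+O(\varepsilon)$ for $qD\ge1$, contradicting Theorem 1(ii).

### 5.3 A Matching Lower Bound

The hard task is a line of states, each owned by one agent. At each state the policy either stops, which pays a bonus to the owner, or passes down the line, which raises the common payoff. Under $d_0$, most visits to a state come from its owner, and visits thin out geometrically up the line. The optimum for $d_0$ therefore stops everywhere. An agent who starts at the top forgoes the gains of the whole line.

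**Theorem 3 (Centipede task).** *Let $n\ge2$, $L\ge1$ and $S\ge4L+8$ be integers, and let $r\in(0,1)$. Put*
$$
\lambda=\frac{2n}{qS(1-r)r^{L-1}},\qquad \delta=\frac{(1-1/n)(1-r)\,\varepsilon}{1+\lambda},
$$
*and suppose $L\delta\le(1-q)H$. There is a task with $n$ agents, $S$ states, two actions and heterogeneity at most $\kappa$, and a state $z$, such that every maximizer $\pi$ of $g_{d_0}$ for uniform $d_0$ has*
$$
\ell_z(\pi)\ge\gamma^{L+1}L\delta .
$$

**Remark 2.** The transitions of this task have the form $(1-\kappa)\mathcal P_0+\kappa\mathcal N_i$ used in the experiments of Jin et al. (2022). By Lemma 1, $\Delta_i^\pi(z)\ge\ell_z(\pi)-2\varepsilon$ for every $i$. Once $\ell_z(\pi)>4\varepsilon$, every agent starting at $z$ strictly prefers any agent's locally optimal policy to the federated optimum.

### 5.4 Theoretical Analysis of `PAvg`

In `PAvg`, agent $i$ takes projected gradient steps of size $\eta_t$ on its own return from $d_0$, and the policy tables are averaged after each round of $E$ steps. Let $\bar\pi_t$ be the average of the tables at step $t$. Call $\pi$ a *stationary point* if $\langle\nabla g_{d_0}(\pi),\pi'-\pi\rangle\le0$ for all policies $\pi'$.

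**Lemma 3.** *Suppose that $\pi$ maximizes $g_{d_0}$, or that $\pi$ is a stationary point and $d_0$ has full support. Then $\Delta_i^\pi(s)\le2\varepsilon H$ for all $i$ and all $s$ in the support of $d_0$.*

By Corollary 1, a global optimum can lose order $\varepsilon H$ only if $qD$ is exponential in $H$. For `PAvg`, a constant value of $qD$ is enough.

**Theorem 4 (Lower bound for `PAvg`).** *Let $H\ge200$, $q\le1/2$ and $S\ge200/q$. There is a task with two agents, $S$ states, two actions and heterogeneity at most $\kappa$, and a state $z$, with the following property. Run `PAvg` from the uniform policy with uniform $d_0$, and suppose the first $E-1$ step sizes of each round sum to at most $1/(5q\varepsilon)$. Then for all $t$,*
$$
\ell_z(\bar\pi_t)\ge\frac{\min\{H,\varepsilon H\}}{250},\qquad
\ell_{d_0}(\bar\pi_t)\ge\frac{q\min\{H,\varepsilon H\}}{250}.
$$

**Remark 3.** For $E=1$ the step sizes are unrestricted. Take $\kappa=H^{-2}$ and $S=\lceil200/q\rceil$. At the state $z$, `PAvg` loses $\Omega(H)$, the exact optimum for $d_0$ loses $O(1)$, and `QAvg` loses $O(1/H)$.

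## 6 Conclusion

We have turned the observation that the federated optimum depends on the initial distribution into a sharp quantitative law. The loss grows with the logarithm of the density ratio, a centipede construction attains this rate, and `PAvg` can be worse by a factor of the horizon. Two questions remain. For a fixed number of agents, our bounds place the leading constant between $1-1/n$ and $1$. It is also open whether `Trunc` can be implemented with little communication.

# Supplementary Materials

We use two elementary facts.

**Comparison.** Let $\mathcal G$ be a monotone contraction with fixed point $J$. Then $\mathcal GV\le V$ implies $J\le V$, and $\mathcal GV\ge V$ implies $J\ge V$. This applies to the operators defining $V_i^\pi$, $J_i$, $\widehat J$ and $W_c$.

**Coupling.** Let $p,p'$ be distributions at total variation distance at most $\kappa$. Let $f,f'$ take values in $[0,H]$, with $f-f'\le M$ for some $M\in[0,H]$. A maximal coupling gives
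$$
p\cdot f-p'\cdot f'\le(1-\kappa)M+\kappa H. \tag{1}
$$
By convexity, (1) applies to $\mathcal P_i^\pi(\cdot|s)$ and $\mathcal P_j^\pi(\cdot|s)$ for all $i,j\in\{1,\dots,n,I\}$. The definition of $\varepsilon$ is equivalent to
$$
\varepsilon=\gamma\big[(1-\kappa)\varepsilon+\kappa H\big]. \tag{2}
$$

## A Proof of Lemmas 1 and 2

*Proof of Lemma 1.* By comparison, all the functions lie in $[0,H]$, and $J_i\le\widehat J$ because $T_i^\pi\le\widehat T^\pi$. Let $M=\max_s(\widehat J-J_i)(s)$. If $M>0$, it is attained at some $s\notin U$, where $\widehat J(s)=(T_j^\pi\widehat J)(s)$ for some $j$. By (1), $M\le\gamma[(1-\kappa)M+\kappa H]$. By (2), $M\le\varepsilon$. ∎

*Proof of Lemma 2.* Put $e_i=J_i-J_I$ and $\bar e=\frac1n\sum_ie_i$. These functions vanish on $U$, and Lemma 1 bounds them by $\varepsilon$ in absolute value. Off $U$,
$$
e_i=\gamma\mathcal P_i^\pi e_i+\gamma(\mathcal P_i^\pi-\mathcal P_I^\pi)J_I .
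$$
The last term averages to zero over $i$, so off $U$,
$$
\bar e=\gamma\mathcal P_I^\pi\bar e+\frac\gamma n\sum_i(\mathcal P_i^\pi-\mathcal P_I^\pi)e_i .
$$
Hence $\|\bar e\|_\infty\le\gamma\|\bar e\|_\infty+2\gamma\kappa\varepsilon$. With $y=\gamma\kappa H$ we have $q=y/(1+y)$, and
$$
\|\bar e\|_\infty\le\varepsilon\min\{1,2y\}\le\frac{3y}{1+y}\,\varepsilon=3q\varepsilon. \qquad∎
$$

## B Proof of Theorem 2 and Corollary 1

Since $W_c\ge T_i^\pi W_c$, comparison gives
$$
W_c\ge V_i^\pi\ge0. \tag{3}
$$
Thus $\phi-c\in[0,H]$ on $U_c$, and $W_c=\widehat J(\pi,U_c,\phi-c)$.

The sets $U_c$ are nested. For $h>0$, the function $W=W_{c+h}+h$ satisfies $W\ge\phi-c$ and $W\ge\widehat T^\pi W$. Therefore $W_c\le W_{c+h}+h$, which gives $U_{c+h}\subseteq U_c$.

Applying Lemma 1 to an optimal policy of $\mathcal M_i$, and to $\sigma$, gives
$$
V_i^*\le\phi+\varepsilon,\qquad V_i^\sigma\ge\phi-\varepsilon. \tag{4}
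$$

Let $\tau_c\in\{0,1,\dots,\infty\}$ be the first time the trajectory is in $U_c$. Let $m_{i,c}(s)$ be the expectation of $\gamma^{\tau_c}$ under $\pi$ in $\mathcal M_i$ from $s$. Define
$$
J_{i,c}=J_i(\pi,U_c,\phi-c),\qquad F(c)=\mathbb E_{d_0}[J_{\cdot,c}-V^\pi_\cdot],\qquad m(c)=\mathbb E_{d_0}[m_{\cdot,c}].
$$

**Lemma 4.** *For all $c\ge0$ and $h>0$:*

1. $V_i^{\pi_c}\ge\phi-c-\varepsilon$ *for every $i$;*
2. $g_{d_0}(\pi_c)-g_{d_0}(\pi)\ge F(c)-\varepsilon\,m(c)$;
3. $F(c)\ge F(c+h)+h\,m(c+h)$;
4. $F(c)\ge\mathbb E_{d_0}[(\Delta^\pi-2\varepsilon-c)_+]$;
5. $F(0)\le g_{d_0}(\sigma)-g_{d_0}(\pi)+6q\varepsilon$.

*Proof.*

*Part 1.* Off $U_c$ we have $\widehat T^{\pi_c}W_c=\widehat T^\pi W_c=W_c$. On $U_c$,
$$
\widehat T^{\pi_c}W_c\ge T_I^\sigma(\phi-c)=\phi-\gamma c\ge\phi-c=W_c .
$$
By comparison, the fixed point of $\widehat T^{\pi_c}$ is at least $W_c\ge\phi-c$. Now apply Lemma 1 to $\pi_c$ with $U=\emptyset$.

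*Part 2.* The policies $\pi_c$ and $\pi$ agree off $U_c$, so $V_i^{\pi_c}=J_i(\pi,U_c,V_i^{\pi_c})$. By Part 1, this is at least
$$
J_i(\pi,U_c,\phi-c-\varepsilon)=J_{i,c}-\varepsilon\,m_{i,c}.
$$
Subtract $V_i^\pi$ and average.

*Part 3.* Let
$$
Z=J_i(\pi,U_{c+h},\phi-c)=J_{i,c+h}+h\,m_{i,c+h}.
$$
Since $W_c\ge\phi-c$ and $W_c\ge T_i^\pi W_c$, comparison gives $Z\le W_c$. In particular, $Z\le\phi-c$ on $U_c$. Off $U_c$ we have $Z=T_i^\pi Z$, because $U_{c+h}\subseteq U_c$. A second comparison gives $Z\le J_{i,c}$. Subtract $V_i^\pi$ and average.

*Part 4.* By (3), $\phi-c\ge V_i^\pi$ on $U_c$, so $J_{i,c}\ge V_i^\pi$. By Lemma 1 and (4),
$$
J_{i,c}\ge W_c-\varepsilon\ge\phi-c-\varepsilon\ge V_i^*-c-2\varepsilon .
$$
Together, these give $J_{i,c}-V_i^\pi\ge(\Delta_i^\pi-2\varepsilon-c)_+$.

*Part 5.* Since $T_I^\pi\phi\le\phi$, we have $J_I(\pi,U_0,\phi)\le\phi$. Two applications of Lemma 2 give
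$$
\frac1n\sum_iJ_{i,0}\le\phi+3q\varepsilon\le\bar V^\sigma+6q\varepsilon. \qquad∎
$$

*Proof of Theorem 2.* By Part 1 and (4), every candidate of `Trunc` has regret at most $x+2\varepsilon$ everywhere.

Let $\zeta=g_{d_0}(\tilde\pi)-g_{d_0}(\pi)$, which may be negative. Since $\tilde\pi$ is the best candidate, Part 2 gives $m(c)\ge(F(c)-\zeta)/\varepsilon$ for $c\in[0,x]$. Part 5 gives $F(0)-\zeta\le6q\varepsilon$. By Part 3, whenever $0\le c<c+h\le x$,
$$
F(c)-\zeta\ge\Big(1+\frac h\varepsilon\Big)\big(F(c+h)-\zeta\big).
$$
If $x>0$, iterate with $h=x/N$ and let $N\to\infty$. For every $x\ge0$ we obtain
$$
F(x)-\zeta\le6q\varepsilon\,e^{-x/\varepsilon}.
$$
By Part 4,
$$
\mathbb E_{d_0}[(\Delta^\pi-2\varepsilon-x)_+]\le\zeta+6q\varepsilon\,e^{-x/\varepsilon}. \tag{5}
$$
Substituting $\zeta=\mathbb E_{d_0}[\Delta^\pi]-\mathbb E_{d_0}[\Delta^{\tilde\pi}]$ proves the theorem. ∎

*Proof of Corollary 1.* Part (a) follows from (5), since $\zeta\le\ell_{d_0}(\pi)$.

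For (b), we have for every $x\ge0$
$$
\ell_d(\pi)\le\mathbb E_d[\Delta^\pi]\le2\varepsilon+x+D\,\mathbb E_{d_0}[(\Delta^\pi-2\varepsilon-x)_+].
$$
Using (a) with $x=\varepsilon\ln(1+6qD)$ gives the logarithmic bound.

For the linear bound, Lemma 2 shows that $\bar V^{\pi'}\le\phi+3q\varepsilon\le\bar V^\sigma+6q\varepsilon$ for all $\pi'$. The function $f=\phi+3q\varepsilon-\bar V^\pi$ is therefore nonnegative, and
$$
\ell_d(\pi)\le d\cdot f\le D\,d_0\cdot f\le D\big(\ell_{d_0}(\pi)+6q\varepsilon\big).
$$

For (c), put $Y=(\Delta^\pi-2\varepsilon)_+/\varepsilon$. By (a), $\mathbb E_{d_0}[(Y-y)_+]\le6qe^{-y}$ for $y\ge0$. Taylor's formula
$$
e^{Y/2}=1+\frac Y2+\frac14\int_0^\infty e^{y/2}(Y-y)_+\,dy
$$
then gives $\mathbb E_{d_0}[e^{Y/2}]\le1+6q\le7$. The variational inequality for relative entropy yields $\mathbb E_d[Y/2]\le\mathrm{KL}(d\|d_0)+\ln7$. Finally, $\ell_d(\pi)\le2\varepsilon+\varepsilon\,\mathbb E_d[Y]$ and $\ln7<2$. ∎

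## C Proof of Theorem 3

**The task.** The *owner* of an index $k$ is the agent $o(k)\in\{1,\dots,n\}$ with $o(k)\equiv k\pmod n$. The states are $\top$, $\bot$, $y_0,\dots,y_L$, $z_0,\dots,z_L$, and $S-2L-4\ge S/2$ *lobby* states. The two actions, *stop* and *pass*, differ only at $z_1,\dots,z_L$. In environment $i$:

- $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$.
- $y_k$ has reward $\gamma^k(L-k)\delta/((1-q)H)\in[0,1]$. The agent stays with probability $1-\kappa$. Otherwise it moves to $\top$ if $i=o(k)$, and to $\bot$ if not.
- At $z_k$, stop has reward $0$ and leads to $y_k$. For $k\ge1$, pass has reward $\gamma q/n$ and leads to $z_{k-1}$. At $z_0$ both actions stop.
- A lobby state has reward $0$, and the agent stays with probability $1-\kappa$. For each $k\in\{1,\dots,L\}$ with $o(k)=i$, it moves to $z_k$ with probability $\kappa(1-r)r^{k-1}$. The remaining probability goes to $\bot$.

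The heterogeneity is at most $\kappa$.

**Values.** Since $1/(1-\gamma(1-\kappa))=(1-q)H$,
$$
V_i(y_k)=\gamma^k(L-k)\delta+\varepsilon\,\mathbf 1\{i=o(k)\}.
$$
Consider a deterministic policy which, started at $z_k$, first stops at $z_j$. With $u=k-j$,
$$
V_i^\pi(z_k)=\frac{\gamma\varepsilon}n(1-\gamma^u)+\gamma^{k+1}(L-j)\delta+\gamma^{u+1}\varepsilon\,\mathbf 1\{i=o(j)\}.
$$
Let $\pi^\circ$ be the policy that always stops. Averaging over $i$ gives
$$
\bar V^\pi(z_k)-\bar V^{\pi^\circ}(z_k)=\gamma^{k+1}u\delta. \tag{6}
$$
For the owner of $k$, using $1/n\le1$ and $u\le k$,
$$
\begin{aligned}
V_{o(k)}^\pi(z_k)-V_{o(k)}^{\pi^\circ}(z_k)
&=\gamma^{k+1}u\delta+\gamma\varepsilon\Big[\frac{1-\gamma^u}n+\gamma^u\mathbf 1\{n\mid u\}-1\Big]\\
&\le\gamma^{k+1}\big(u\delta-\varepsilon\,\mathbf 1\{n\nmid u\}\big).
\end{aligned} \tag{7}
$$

In environment $i$, a lobby state has value $q\sum_{1\le k\le L,\ o(k)=i}(1-r)r^{k-1}V_i^\pi(z_k)$. Up to a constant independent of $\pi$, therefore,
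$$
g_{d_0}(\pi)=\sum_{k=1}^L\Big[\frac1S\bar V^\pi(z_k)+w_kV_{o(k)}^\pi(z_k)\Big],\qquad
w_k=\frac{S-2L-4}S\cdot\frac qn(1-r)r^{k-1}.
$$
The definition of $\lambda$ ensures $1/S\le\lambda w_k$ for all $k\le L$.

**Every maximizer stops everywhere.** Take a deterministic policy that passes somewhere. Split its passing indices into maximal runs $j+1,\dots,j+h$, so that it stops at $z_j$. By (6) and (7), such a run contributes to $g_{d_0}(\pi)-g_{d_0}(\pi^\circ)$ at most
$$
\sum_{u=1}^hw_{j+u}\,\gamma^{j+u+1}\big[(1+\lambda)u\delta-\varepsilon\,\mathbf 1\{n\nmid u\}\big]. \tag{8}
$$

The weights in (8) are proportional to $(\gamma r)^u$. Normalize them to a distribution on $\{1,\dots,h\}$. Its mean is at most $1/(1-\gamma r)<1/(1-r)$. It gives the event $n\nmid u$ probability at least $1-1/n$, because each multiple of $n$ is immediately preceded by $n-1$ non-multiples of larger weight. Since $(1+\lambda)\delta/(1-r)=(1-1/n)\varepsilon$, the sum (8) is strictly negative.

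Thus every deterministic policy that passes somewhere is strictly worse than $\pi^\circ$. A trajectory visits each $z_k$ at most once. The objective of a randomized policy is therefore the expected objective of the deterministic policy obtained by drawing its actions independently in advance. Hence every maximizer stops with probability one at every $z_k$.

**The loss.** Compare a maximizer with the policy that always passes. By (6) with $k=u=L$, the loss at $z=z_L$ is at least $\gamma^{L+1}L\delta$. ∎

## D Proof of Lemma 3 and Theorem 4

*Proof of Lemma 3.* Fix an agent $j$ and an optimal policy $\nu$ of $\mathcal M_j$. Let $\mu_i(s)=\sum_t\gamma^t\Pr(s_t=s)$ under $\pi$ in $\mathcal M_i$, started from $d_0$. Call $s$ reachable if $\sum_i\mu_i(s)>0$.

If $d_0$ has full support, all states are reachable. Otherwise $\pi$ is a maximizer, and we redefine it to equal $\nu$ at unreachable states. This changes neither the $\mu_i$ nor the values on the support of $d_0$. So $\pi$ remains a maximizer, and hence a stationary point.

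At a reachable state $s$, the policy gradient formula and stationarity give
$$
\sum_i\mu_i(s)\,(T_i^\nu V_i^\pi-V_i^\pi)(s)\le0 .
$$
Thus $(T_i^\nu V_i^\pi)(s)\le V_i^\pi(s)$ for some $i$. At an unreachable state this holds with equality for every $i$. For such an $i$, Lemma 1 together with (1) and (2) gives
$$
(T_j^\nu V_j^\pi)(s)\le(T_i^\nu V_i^\pi)(s)+\varepsilon\le V_i^\pi(s)+\varepsilon\le V_j^\pi(s)+2\varepsilon .
$$
This holds at all states, so iterating $T_j^\nu$ yields $V_j^*\le V_j^\pi+2\varepsilon H$. ∎

*Proof of Theorem 4.* Put $B=\gamma\varepsilon$ and $\rho=\min\{1,B/100\}$.

**The task.** The states are $\top,\bot,y_1,y_2,z_1,z_2$ and $S-6$ lobby states. The actions differ only at $z_1$ and $z_2$. In environment $i\in\{1,2\}$:

- $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$.
- $y_k$ has reward $0$. The agent stays with probability $1-\kappa$. Otherwise it moves to $\top$ if $k=i$, and to $\bot$ if not.
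- At $z_k$, stop has reward $0$ and leads to $y_k$. Pass has reward $\rho$ and leads to $z_{3-k}$.
- A lobby state has reward $0$. The agent stays with probability $1-\kappa$ and otherwise moves to $z_i$.

For agent $i$, let $u$ and $v$ be the probabilities of passing at $z_i$ and $z_{3-i}$. Let $X$ and $Y$ be its values at these two states. Then
$$
X=(1-u)B+u(\rho+\gamma Y),\qquad Y=v(\rho+\gamma X).
$$
Up to a constant, the agent's objective is $G=\alpha X+\beta Y$, where $\beta=1/S$ and $\alpha=q(S-6)/S+1/S$. Since $S\ge200/q\ge400$, we have $0.985q\le\alpha\le1.005q$ and $\beta\le\alpha/100$.

With $N=1-\gamma^2uv$, differentiation gives
$$
\partial_uG=\frac{\alpha+\gamma v\beta}N(\rho+\gamma Y-B),\qquad
\partial_vG=\frac{\beta+\gamma u\alpha}N(\rho+\gamma X).
$$

**Gradients on the box $u\le0.5$, $v\le0.6$.** Here $N\ge1-0.6u\ge0.7$, and
$$
X=\frac{(1-u)B+u\rho(1+\gamma v)}N\le\frac{(1-u)B+1.6u\rho}{1-0.6u}\le B .
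$$
Since $(u+0.6)(1-u)\le0.64$, the same bound gives
$$
(u+v)X\le\frac{0.64B+0.88\rho}{0.7}\le0.93B.
$$
Also $\rho+\gamma Y-B\le\rho+v(\rho+X)-B<0$. It follows that
$$
\begin{aligned}
N(\partial_uG+\partial_vG)&\le\alpha\big[\rho-B+(u+v+0.01)(\rho+X)\big]\\
&\le\alpha B\,(0.01-1+0.0111+0.93+0.01)<0 .
\end{aligned}
$$
On the box we therefore have
$$
\partial_uG\le-\partial_vG,\qquad 0\le\partial_vG\le\frac{0.51\alpha\cdot1.01B}{0.7}\le q\varepsilon. \tag{9}
$$

**The iterates.** A projected step adds $\frac{\eta_t}2(\partial_uG,\partial_vG)$ to $(u,v)$ and clips each coordinate to $[0,1]$. Suppose a round starts with passing probability $p\le1/2$ at both states, as the first round does. By symmetry, both agents follow the same sequence $(u,v)$, and the averaged policy passes with probability $(u+v)/2$ at both states.

By (9) and induction, $u$ does not increase during the first $E-1$ steps, and $v$ increases by at most $\frac12\cdot\frac{q\varepsilon}{5q\varepsilon}=0.1$. All $E$ gradients of the round are thus evaluated in the box. Each step either does not increase $u+v$ or clips $u$ to $0$. In both cases $u+v\le1$ is preserved. By induction over rounds, every $\bar\pi_t$ passes with the same probability at $z_1$ and $z_2$, and this probability is at most $1/2$.

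**The loss.** Under $\bar\pi_t$ we have $X,Y\le B$, while always passing gives $X=Y=\rho H$. Moreover $B\le\rho H/2$. This follows from $H\ge200$ if $\rho=B/100$, and from $q\le1/2$ if $\rho=1$. Hence
$$
\ell_{z_1}(\bar\pi_t)\ge\frac{\rho H}2,\qquad \ell_{d_0}(\bar\pi_t)\ge\frac{\alpha\rho H}2.
$$
The claims follow with $z=z_1$, because $\rho\ge\min\{1,\varepsilon\}/101$ and $\alpha\ge0.985q$. ∎

## E Proof of Theorem 1

**Upper bounds.** Let $\pi$ maximize $g_{d_0}$ and let $d\le Dd_0$. Trivially $\ell_d(\pi)\le H$, and Lemma 3 gives $\ell_d(\pi)\le2\varepsilon H$.

Corollary 1(b) gives $\ell_d(\pi)\le\varepsilon\min\{y,\ln(1+y)+3\}$ with $y=6qD$. This proves the upper bound in (ii). Considering $y\le5$ and $y\ge5$ separately, the minimum is at most $3\ln(1+y)\le18\ln(1+qD)$. This proves the upper bound in (i).

**Lower bound in (i).** We may assume $q\le1/2$. Otherwise we decrease $\kappa$ until $q=1/2$, which changes the target expression by a factor of at most $4$.

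Apply Theorem 3 with $n=2$, $r=1/2$ and $S=\lfloor D\rfloor\ge D/2$. Every point mass is at most $Dd_0$, and
$$
\lambda=\frac{2^{L+2}}{qS},\qquad\delta=\frac\varepsilon{4(1+\lambda)}.
$$
The condition $L\delta\le(1-q)H$ holds whenever $L\le1/q$.

If $qS\le16$, take $L=1$, so that $S\ge12=4L+8$. Then $1/(1+\lambda)\ge qS/24$, and the loss is at least
$$
\gamma^2\delta\ge\frac{\varepsilon qS}{384}\ge\frac{\varepsilon\ln(1+qD)}{768}.
$$

If $qS>16$, take $L=\lfloor\min\{\log_2(qS)-3,\ H,\ 1/q\}\rfloor\ge1$. Then $S\ge2^{L+3}\ge4L+8$ and $\lambda\le1/2$. Also $\gamma^{L+1}\ge\gamma\cdot\gamma^H\ge1/8$. The loss is therefore at least $L\varepsilon/48$. Since
$$
\log_2(qS)-3\ge\tfrac14\log_2(qS)\ge\tfrac14\ln(3qS)\ge\tfrac14\ln(1+qD),
$$
this is at least $\frac1{384}\min\{\varepsilon\ln(1+qD),\ \varepsilon H,\ H\}$.

**Lower bound in (ii).** The assumptions imply $H\to\infty$ and $q\to0$, so $q=(1+o(1))\kappa H$. This gives the second equality in (ii).

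Fix $n\ge2$ and $r\in(0,1)$. Put $S=\lfloor D\rfloor$ and
$$
L=\Big\lfloor\frac{r\ln(qD)}{\ln(1/r)}\Big\rfloor .
$$
Then $r^{-L}\le(qD)^r$, so $\lambda\to0$. Since $L=o(H)$, we have $\gamma^{L+1}\to1$. Since $Lq\to0$ and $L=O(\ln D)$, the conditions of Theorem 3 eventually hold. Tasks with $n$ agents thus give
$$
\liminf\frac{\mathcal L(\gamma,\kappa,D)}{\varepsilon\ln(qD)}\ge\Big(1-\frac1n\Big)\frac{r(1-r)}{\ln(1/r)}.
$$
Letting $r\to1$ gives the constant $1-1/n$ for $n$ agents. Letting $n\to\infty$ completes the proof. ∎
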